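# Exact Segmentation with the Sparse Group Fused Lasso

Claude

*Autonomous unpublished manuscript*

### Smoothed Polynomial Time under Full Rank or a Ridge Penalty, and Exponentially Long Paths That Survive Noise

**Abstract.** The sparse group fused lasso (SGFL) segments a regression model through the exact zeros of its solution, whereas convex solvers only approximate the optimal value. This article studies the cost of computing these zeros. For any design and any positive lasso parameter, we find a point with a subgradient of norm at most $\epsilon$, in deterministic time polynomial in the input size and $\log(1/\epsilon)$. A second algorithm returns the exact change points and support, with a certificate. Its expected running time is polynomial under independent bounded noise with bounded densities, in two settings: noisy responses with a design of full column rank, and noisy responses and predictors in any dimension with a positive ridge penalty. Both algorithms extend to sums of Euclidean norms. Noise does not make the regularization path tractable. With four predictors and $T$ time points, there is a box of data sets, of width independent of $T$, on which every path visits $2^{\Omega(T)}$ distinct segmentations.

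## 1 Introduction

A segmentation method is used for its discrete output: the times at which a model changes and the predictors that are active in between. Convex methods encode this output in the zeros of a minimizer. An approximate minimizer can have an excellent objective value and still get these zeros wrong.

We consider responses $y_t\in\mathbb R^d$ and predictor matrices $X_t\in\mathbb R^{d\times p}$ observed at times $1\le t\le T$. The SGFL of Degras (2019) minimizes

$$
\frac12\sum_{t=1}^T\|y_t-X_t\beta_t\|_2^2+\frac\gamma2\sum_{t=1}^T\|\beta_t\|_2^2+\lambda_1\sum_{t=1}^T\|\beta_t\|_1+\lambda_2\sum_{t=1}^{T-1}w_t\|\beta_{t+1}-\beta_t\|_2 . \tag{1}
$$

The basic version has $\gamma=0$. The elastic net version, used in the data analysis of that paper, has $\gamma>0$.

Degras develops a hybrid algorithm in order to obtain well-defined segmentations, which generic solvers do not provide. It stops when the subgradient of minimal norm is close to zero. No running time bound is given, and the computation of regularization paths is left for future work. We address three questions that arise from this.

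- *Stopping.* Can a point with a small subgradient be found in polynomial time?
- *Exactness.* Can the segmentation of the true minimizer be found and certified efficiently?
- *Paths.* Can all the segmentations obtained by varying $\lambda_2$ be listed efficiently, at least for noisy data?

### Related work

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\partial F$ is the subdifferential of $F$.

**Identification of active sets.** Sums of Euclidean norms can be minimized to high accuracy in polynomial time (Xue and Ye, 1997). Under nondegeneracy conditions, several algorithms identify the zeros of a solution in finitely many steps (Hare and Lewis, 2004; Liang et al., 2017). Nutini et al. (2019) bound the number of steps for separable penalties in terms of a nondegeneracy margin. Terlaky and Wang (2014) give bounds for second-order cone programs in terms of condition numbers of the solution set.

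The closest work is that of Jiang and Vavasis (2020) on sum-of-norms clustering. They certify clusters from an approximate solution and show that their test eventually succeeds, except at finitely many values of the regularization parameter. These results do not give a polynomial bound for (1). The jumps of a solution are algebraic numbers of possibly exponential degree, and general separation bounds allow them to be doubly exponentially small.

**Generic and noisy data.** Vaiter et al. (2017) show, for a large class of penalties, that the responses at which the active set is unstable form a null set. Spielman and Teng (2003) bound the time needed to terminate an interior point method exactly on a randomly perturbed linear program. In (1), noise affects the data but never the penalty. The linear dependencies between the lasso terms and the fusion terms therefore persist.

**Regularization paths.** For scalar total variation denoising with equal weights, fused coefficients never split (Friedman et al., 2007). With arbitrary weights the path has $O(T^2)$ pieces (Bento et al., 2018). The lasso path can be exponentially long (Mairal and Yu, 2012), but it has polynomial length after a Gaussian perturbation of the design (Li and Singer, 2018). Degras (2019) notes that SGFL fusions can be undone as $\lambda_2$ grows.

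### Exact segmentation

We work with the more general objective

$$
F(\beta)=f(\beta)+\sum_{i=1}^m\|A_i\beta\|,\qquad f(\beta)=\frac12\|y-X\beta\|^2+\frac\gamma2\|\beta\|^2, \tag{2}
$$

where $X\in\mathbb R^{q\times n}$ and $\gamma\ge0$. Problem (1) is the case where $X=\mathrm{diag}(X_1,\dots,X_T)$, with one term for each coefficient and one for each increment.

The *pattern* of $\beta$ is $S(\beta)=\{i:A_i\beta\ne0\}$. For the SGFL it records both the change points and the support. When $F$ has a unique minimizer $\beta^*$, we define the *stability radius*

$$
\rho=\min\Big(1,\ \inf\big\{\|g\|:\ g\in\partial F(\beta),\ S(\beta)\ne S(\beta^*)\big\}\Big). \tag{3}
$$

Thus any point with a subgradient of norm less than $\rho$ has the correct pattern.

### Contributions and organization of the paper

1. We reach the stopping criterion of the hybrid algorithm in worst-case polynomial time (Theorem 1). The only requirement is a bound on the norm of a minimizer, which is automatic if $\lambda_1>0$.

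2. For strongly convex $f$ and $\rho>0$, we compute and certify $S(\beta^*)$ in time polynomial in the input size and $\log(1/\rho)$ (Theorem 2).

3. We show that this time is polynomial in expectation under independent bounded noise with bounded densities (Theorem 3). The design must have full column rank, or else be noisy and accompanied by a ridge penalty. The noise level and the ridge parameter enter only through their logarithms.

4. We construct a box of SGFL problems, with $d=p=4$ and unit weights, on which $\rho$ is exponentially small and the path is exponentially long everywhere (Theorem 4). Hence the smoothed polynomial bound for lasso paths has no analogue for the SGFL.

Section 2 outlines the method and Section 3 specifies it. Section 4 treats noisy data. Section 5 discusses the scope of the results. Appendices A–D contain the proofs.

## 2 Algorithm overview

### Optimization strategy

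The method calls a convex solver as a black box and modifies its output. For a set of indices $S$, let

$$
E_S=\{\beta: A_i\beta=0\text{ for all }i\notin S\}.
$$

Starting from $\epsilon=1/2$, the method proceeds as follows.

> **Step 1.** Minimize $F$ with a number of correct digits roughly proportional to $m\log(1/\epsilon)$.
>
> **Step 2.** Find a wide multiplicative gap among the norms $\|A_i\beta\|$. Let $S$ index the terms above the gap, and project onto $E_S$.
>
> **Step 3.** Minimize $F$ more accurately and project onto the same subspace.
>
> **Step 4.** Look for a small subgradient whose multipliers outside $S$ lie strictly inside their unit balls. If one is found, return $S$. Otherwise halve $\epsilon$ and go to Step 1.

### 2.1 Rounding at a gap

Setting a small term to zero enlarges its subdifferential, so its old multiplier remains valid. The difficulty lies with the terms that stay nonzero. Their multipliers are the directions $A_i\beta/\|A_i\beta\|$, and a term just above the threshold can rotate by a large angle when the others are rounded.

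A gap prevents this. Since there are only $m$ terms, one of any $m+1$ disjoint ranges of magnitudes is empty. The idea of separating variables at a gap in their scales is borrowed from linear programming (Vavasis and Ye, 1996).

### 2.2 Checking the pattern

After Step 2, the current point exactly minimizes $F$ minus a small linear function. Its pattern is correct if $\epsilon<\rho$, but $\rho$ is unknown. Step 4 resolves this with a strict version of the optimality check of Degras (2019), in the spirit of Jiang and Vavasis (2020). Measuring the cost by the distance to an ill-posed instance follows Renegar (1995).

## 3 Algorithm details

### 3.1 Input model and convex solver

The matrices $A_i$ and the parameter $\gamma$ are rational. The entries of $X$ and $y$ are real numbers whose binary digits are read on request. The *input size* is a given integer $L$ such that:

- $n$, $q$ and the total bit length of $\gamma,A_1,\dots,A_m$ are at most $L$;
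- the entries of $X$ and $y$ have magnitude at most $2^L$;
- some minimizer of $F$ has norm at most $2^L$.

For the SGFL with $\lambda_1>0$, the last condition only changes $L$ by a constant factor, because $\lambda_1\|\beta^*\|_1\le F(0)$. The same is true under the strong convexity condition

$$
X^\top X+\gamma I\succeq2^{-L}I. \tag{4}
$$

The nonzero singular values of any matrix formed by stacking some of the $A_i$ are at least $2^{-\mathrm{poly}(L)}$. Indeed, after clearing denominators, the product of their squares is a positive integer, and each is at most $2^{\mathrm{poly}(L)}$. We can therefore compute a power of two $\Lambda=2^{\mathrm{poly}(L)}$, with $\Lambda\ge\max(4,2^L)$, such that for all $S$ and $\beta$,

$$
\|X^\top X+\gamma I\|\le\Lambda,\qquad\sum_i\|A_i\|\le\Lambda,\qquad\mathrm{dist}(\beta,E_S)\le\Lambda\max_{i\notin S}\|A_i\beta\|. \tag{5}
$$

We use the following case of the ellipsoid method (Grötschel et al., 1988, Section 4.3). Let $\mathcal C$ be a product of Euclidean balls, and let $h$ be a convex function that can be evaluated to $k$ digits in polynomial time. Then one can find, in time polynomial in the input size and $k$, a rational point $x$ within $2^{-k}$ of $\mathcal C$ such that $h(x)\le h(x')+2^{-k}$ for every $x'$ lying at depth at least $2^{-k}$ in $\mathcal C$. In particular, $F$ can be minimized to accuracy $2^{-k}$ in time $\mathrm{poly}(L,k)$.

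### 3.2 Gap rounding

> **Algorithm 1 (Gap rounding).** Input: $\epsilon\in(0,1)$. Set $M=16\Lambda^3/\epsilon$ and $\mu=M^{-m-2}$.
>
> 1. Compute $b$ with $F(b)\le\min F+\mu^2$.
> 2. Choose $\theta\in\{M^{-1},\dots,M^{-m-1}\}$ such that no $\|A_ib\|$ lies in $(\theta,M\theta]$.
> 3. Return $S=\{i:\|A_ib\|>\theta\}$ and the orthogonal projection $\hat\beta$ of $b$ onto $E_S$.

**Theorem 1.** *In the model of Section 3.1, the output of Algorithm 1 satisfies $S(\hat\beta)=S$ and*

$$
\min\{\|g\|:g\in\partial F(\hat\beta)\}\le\epsilon .
$$

*For $\epsilon=2^{-k}$, the vector $\hat\beta$ is rational and is computed in deterministic time $\mathrm{poly}(L,k)$.*

No rank, uniqueness or nondegeneracy condition is needed. The rounding cannot be omitted: for $F(\beta)=|\beta|$, every nonzero point has a subgradient of norm one, however close it is to the minimizer.

### 3.3 Main algorithm

Assume (4), and write $G_S(\beta)=f(\beta)+\sum_{i\in S}\|A_i\beta\|$.

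> **Algorithm 2 (Certified segmentation).** For $\epsilon=1/2,1/4,1/8,\dots$:
>
> 1. Obtain $S$ from Algorithm 1. Set $\vartheta=M^{-m}/2$, $\kappa=\epsilon/(4\Lambda)$ and $\zeta=\kappa\vartheta/(8\Lambda^4)$.
> 2. Compute a point within $\vartheta\zeta/(12\Lambda^2)$ of $\beta^*$, and let $\tilde\beta$ be its projection onto $E_S$. If $\|A_i\tilde\beta\|<\vartheta$ for some $i\in S$, go to the next $\epsilon$.
> 3. Let $R(v)=\|\nabla G_S(\tilde\beta)+\sum_{i\notin S}A_i^\top v_i\|$. Compute $v$ with all $\|v_i\|\le1-\kappa$ and
> $$R(v)\le\zeta/4+\min\{R(\bar v):\ \|\bar v_i\|\le1-2\kappa\text{ for all }i\notin S\}.$$
> 4. Evaluate $R(v)$ to within $\zeta/4$. If the result is at most $3\zeta/4$, stop and return $S$ with the certificate $(\tilde\beta,v)$.

**Theorem 2.** *Assume (4). Whenever Algorithm 2 stops, it returns $S(\beta^*)$. If $\rho>0$, it stops in time $\mathrm{poly}(L,\log(1/\rho))$, and*

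$$
\|A_i\beta^*\|\ge\Big(\frac{\rho}{16\Lambda^3}\Big)^m\qquad\text{for all }i\in S(\beta^*). \tag{6}
$$

The exponent in (6) is linear in the number of terms. A doubly exponentially small jump can therefore occur only if the stability radius is itself doubly exponentially small.

## 4 Behavior under noise

### 4.1 A single solution

Fix the penalty, that is, $\gamma$ and the $A_i$. We consider two models for the data.

**(a) Full rank.** The design $X$ is fixed and satisfies $X^\top X\succeq2^{-L}I$. The entries of $y$ are random.

**(b) Arbitrary dimension.** The design is $X=\mathrm{diag}(X_1,\dots,X_T)$, with blocks of any size, and $\gamma\ge2^{-L}$. The entries of $y$ and of the blocks $X_t$ are random. The case $T=1$ is an unstructured design.

In both models the random entries are independent and have densities bounded by some $\phi\ge1$. Their distributions are otherwise arbitrary, except that the bounds of Section 3.1 hold almost surely. Let $N$ be the sum of $n$, $q$, the total number of rows of the $A_i$, and the number of random entries. For the SGFL, $N=O(dpT)$.

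**Theorem 3.** *There is an absolute constant $c$ such that, for all $\epsilon\in(0,1)$,*

$$
\mathbb P(\rho<\epsilon)\le
\begin{cases}
2^{cN}\,\phi\,\epsilon/\sigma_{\min}(X)&\text{in model (a)},\\[2pt]
2^{cN}\,\phi\,\Lambda^2\sqrt\epsilon&\text{in model (b)}.
\end{cases}
$$

*In both models, Algorithm 2 almost surely returns the exact pattern of $\beta^*$, in expected time $\mathrm{poly}(L,\log\phi)$.*

For example, take any data set and add uniform noise of width $\sigma\le1$ to the entries specified by the model. The expected time is polynomial in $L$ and $\log(1/\sigma)$, so exponentially small noise suffices. Model (b) allows $p\gg d$ and an exponentially small ridge parameter.

### 4.2 The regularization path

The factor $2^{cN}$ is harmless in Theorem 3, because only its logarithm enters the running time. The next result shows that it cannot be replaced by a polynomial.

**Theorem 4.** *There are absolute constants $c_0>0$ and $J_0$ with the following property. Let $J\ge J_0$, $T=6J+1$, $d=p=4$, $\lambda_1=3$, $w_t=1$ and $0\le\gamma\le1$. There is $y^\circ\in[0,5]^{4T}$ such that the following statements hold for **every** data set with $\|y-y^\circ\|_\infty\le c_0$ and with all entries of each $X_t-I_4$ in $[-c_0,c_0]$.*

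1. *Two values of $\lambda_2$ in $\mathcal I=[1-c_0,1+c_0]$ that give the same change points differ by at most $1.3^{-J}$. The path over $\mathcal I$ therefore contains at least $2c_0\,1.3^J$ distinct segmentations.*
2. *For every $\lambda_2\in\mathcal I$, the stability radius is at most $4\sqrt T\,1.3^{-J}$.*
3. *For every $\lambda_2\in\mathcal I$, the solution has a nonzero jump of norm at most $9^{-J}$.*

In the construction, the dual variables approximately iterate the expanding tent map $x\mapsto\delta-\frac43|x|$. The change points record the branch taken at each step. Noise changes the orbit but not the expansion.

Encoding repeated folding by convex constraints is a classical device (Klee and Minty, 1972; Ben-Tal and Nemirovski, 2001). It involves geometrically decreasing multipliers, and noise would destroy these if they had to be specified in the data. Here the interaction of the two penalties generates them from data of constant size.

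**Remark 1 (Sharpness).** Take $X_t=I_4$, $\gamma=0$, $\lambda_2=1$, and $y$ uniform on the box of Theorem 4. Theorems 3 and 4 give $\log(1/\rho)=\Theta(T)$ with probability at least $1-2^{-T}$.

**Remark 2 (Precision).** With the same parameters and $y=y^\circ$, any point with a subgradient $g$ of norm at most $c_0$ is the exact solution for the response $y^\circ+g$. It must then have a nonzero jump of norm at most $9^{-J}$. Even for a constant tolerance, the output in Theorem 1 thus needs $\Omega(T)$ digits in fixed-point notation.

## 5 Discussion

In the models of Section 4.1, the exact SGFL segmentation at given regularization parameters can be computed and certified in expected polynomial time. The same holds on any fixed grid of polynomial size. Such a grid can nevertheless miss almost all segmentations on the path, even under noise of constant width.

These are complexity results. We have not optimized the polynomials, and the precision used is far beyond machine arithmetic. The data of Theorem 4 are a perturbed worst case, and their solutions have many change points.

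### Extensions

**Other penalties.** Theorems 1–3 use only the form (2). They apply without change to convex clustering, isotropic total variation on images, fusion penalties on general graphs and the overlapping group lasso. For denoising and clustering, $X=I$ and model (a) applies.

### Future lines of research

**High dimension without a ridge.** When $d<p$ and $\gamma=0$, Theorem 1 applies but Theorems 2 and 3 do not. Our proofs use the ridge to obtain uniqueness and stability, and to keep the residual at every time away from zero.

**The hybrid algorithm.** Its stopping criterion can be met in polynomial time. We do not bound the number of iterations that the hybrid algorithm itself needs to meet it.

## Appendix A. Proof of Theorem 1

The subgradients of $F$ at $\beta$ are the vectors $\nabla f(\beta)+\sum_iA_i^\top v_i$, where $\|v_i\|\le1$ for all $i$ and $v_i=A_i\beta/\|A_i\beta\|$ for $i\in S(\beta)$. We also use the inequality

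$$
\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|}\qquad(a,a'\ne0). \tag{7}
$$

**A nearby point with a small subgradient.** This step is the argument of Brøndsted and Rockafellar (1965) in proximal form. Let $\beta^+$ minimize $F(\beta)+\frac12\|\beta-b\|^2$. Then $g^+=b-\beta^+$ belongs to $\partial F(\beta^+)$, so $F(b)\ge F(\beta^+)+\|g^+\|^2$. Hence

$$
\|g^+\|=\|b-\beta^+\|\le\mu .
$$

Write $g^+=\nabla f(\beta^+)+\sum_iA_i^\top v_i^+$ as above. The algorithm does not compute $\beta^+$.

**Transfer to the rounded point.** The $m+1$ candidate intervals $(\theta,M\theta]$ are disjoint, so one of them contains none of the $m$ norms. We have $\Lambda\mu\le\theta\le1/M$. By (5), $\|\hat\beta-b\|\le\Lambda\theta$, and therefore $\|\hat\beta-\beta^+\|\le2\Lambda\theta$.

For $i\in S$, the gap gives $\|A_ib\|>M\theta$. Consequently

$$
\|A_i\beta^+\|\ge M\theta/2,\qquad\|A_i(\hat\beta-\beta^+)\|\le2\Lambda^2\theta<M\theta/2 .
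$$

Thus $A_i\hat\beta\ne0$, which proves $S(\hat\beta)=S$. By (7), the vector $v_i=A_i\hat\beta/\|A_i\hat\beta\|$ is within $8\Lambda^2/M$ of $v_i^+$.

For $i\notin S$ we have $A_i\hat\beta=0$, so we may take $v_i=v_i^+$. The resulting subgradient $g\in\partial F(\hat\beta)$ satisfies

$$
\|g\|\le\mu+2\Lambda^2\theta+8\Lambda^3/M\le11\Lambda^3/M<\epsilon .
$$

**Running time.** We have $\log(1/\mu)=\mathrm{poly}(L,k)$, so the solver of Section 3.1 finds a rational $b$ in polynomial time. The gap is found by comparing squared norms, which are rational. The projection is computed by rational linear algebra. $\square$

## Appendix B. Proof of Theorem 2

Suppose that $\|A_i\beta\|\ge\vartheta$ for all $i\in S$ and that $\|\beta'-\beta\|<\vartheta/\Lambda$. Then $A_i\beta'\ne0$ for $i\in S$, and (5) and (7) give

$$
\|\nabla G_S(\beta')-\nabla G_S(\beta)\|\le\frac{3\Lambda^2}{\vartheta}\|\beta'-\beta\| . \tag{8}
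$$

**The output is correct.** If the algorithm stops, then $R(v)\le\zeta$, so $F$ has a subgradient of norm at most $\zeta$ at $\tilde\beta$. Strong convexity gives $\|\beta^*-\tilde\beta\|\le\Lambda\zeta<\vartheta/\Lambda$. Hence $S\subset S(\beta^*)$.

Let $\beta^\circ$ be the projection of $\beta^*$ onto $E_S$. Set $h=\beta^*-\beta^\circ$ and $H=\sum_{i\notin S}\|A_ih\|$. Then $\|\beta^\circ-\tilde\beta\|\le\Lambda\zeta$, and $\|h\|\le\Lambda H$ by (5). By (8),

$$
\Big\|\nabla G_S(\beta^\circ)+\sum_{i\notin S}A_i^\top v_i\Big\|\le\frac{4\Lambda^3\zeta}{\vartheta}=\frac{\kappa}{2\Lambda}.
$$

The convexity of $G_S$ now yields

$$
0\ge F(\beta^*)-F(\beta^\circ)\ge\nabla G_S(\beta^\circ)^\top h+H\ge-(1-\kappa)H-\frac\kappa2H+H=\frac\kappa2H .
$$

Thus $H=0$, so $\beta^*\in E_S$ and $S(\beta^*)=S$.

**The nonzero terms are not too small.** Let $0<\epsilon<\rho$. By Theorem 1 and (3), Algorithm 1 returns $S=S(\beta^*)$ for every admissible $b$. In particular this holds for $b=\beta^*$. Therefore $\|A_i\beta^*\|>M\theta\ge M^{-m}=2\vartheta$ for all $i\in S(\beta^*)$. Letting $\epsilon$ increase to $\rho$ proves (6).

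**The zero terms admit strict multipliers.** Again let $\epsilon<\rho$ and $S=S(\beta^*)$, and put $\psi=-\nabla G_S(\beta^*)$. By optimality, $\psi=\sum_{i\notin S}A_i^\top v_i^*$ with $\|v_i^*\|\le1$. So $\psi$ is orthogonal to $E_S$, and $\|\psi\|\le\Lambda$.

Let $g=(\epsilon/\Lambda)\psi$. The minimizer of $F(\beta)-g^\top\beta$ has pattern $S$, by (3). It therefore lies in $E_S$, where the linear term vanishes, and so it equals $\beta^*$. Hence $g\in\partial F(\beta^*)$. This means that $(1+\epsilon/\Lambda)\psi$ also has a representation with multipliers of norm at most one. After dividing,

$$
\psi=\sum_{i\notin S}A_i^\top\bar v_i,\qquad\|\bar v_i\|\le(1+\epsilon/\Lambda)^{-1}\le1-2\kappa .
$$

**Termination.** Consider a round with $\epsilon<\rho$. Since $\beta^*\in E_S$, we have $\|\tilde\beta-\beta^*\|\le\vartheta\zeta/(12\Lambda^2)$. The check in line 2 succeeds, and (8) gives $R(\bar v)\le\zeta/4$. Line 3 then produces $R(v)\le\zeta/2$, and line 4 accepts.

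There are at most $\log_2(1/\rho)+1$ rounds. Each takes time $\mathrm{poly}(L,\log(1/\epsilon))$ by Section 3.1. In line 2, condition (4) converts accuracy in the objective into distance to $\beta^*$. $\square$

## Appendix C. Proof of Theorem 3

Let $D\in\mathbb R^r$ collect the random entries. In both models the minimizer is unique for every value of $D$. We first bound the volume of a neighborhood of the boundaries between patterns. Estimates of this kind appear in Wongkew (1993) and Bürgisser et al. (2008).

We use the theorem of Milnor (1964) in the following form: a subset of $\mathbb R^k$ defined by polynomial equations of degree at most two has at most $2\cdot3^{k-1}$ connected components.

**Lemma 1.** *For $h>0$, the probability that some $D'$ with $\|D'-D\|_\infty\le h$ has a different optimal pattern from $D$ is at most $2^{O(N)}\phi h$.*

*Proof.* Let $Z_S$ be the set of data with optimal pattern $S$, and let

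$$
Z_S^j=Z_S+\big([-h,h]^j\times\{0\}^{r-j}\big).
$$

On the event in question, $D\in Z_S^j\setminus Z_S^{j-1}$ for some $S$ and some $1\le j\le r$.

A data set $(X,y)$ belongs to $Z_S$ exactly when the following equations have a real solution:

$$
\begin{gathered}
e=y-X\beta,\qquad X^\top e=\gamma\beta+\textstyle\sum_iA_i^\top v_i,\\
A_i\beta=\eta_iv_i,\quad\|v_i\|^2=1,\quad\eta_i=a_i^2,\quad a_ib_i=1\qquad(i\in S),\\
A_i\beta=0,\quad\|v_i\|^2+a_i^2=1\qquad(i\notin S).
\end{gathered}
$$

These equations have degree at most two in the unknowns and the data jointly. A condition $|D_l'-D_l|\le h$ can be written as $(D_l'-D_l)^2+s_l^2=h^2$.

The intersection of $Z_S^{j-1}$ with a line parallel to the $j$th axis is thus a projection of a set defined by quadratic equations in $O(N)$ variables. By Milnor's theorem it consists of $2^{O(N)}$ intervals or points. Passing to $Z_S^j$ adds length at most $2h$ for each of them.

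Conditioning on the other coordinates gives $\mathbb P(D\in Z_S^j\setminus Z_S^{j-1})\le2^{O(N)}\phi h$. Summing over the $2^mr$ pairs $(S,j)$ completes the proof. $\square$

If $\rho<\epsilon$, there is a point $\beta$ with $S(\beta)\ne S(\beta^*)$ and a subgradient $g\in\partial F(\beta)$ with $\|g\|<\epsilon$. We show that $\beta$ is the exact minimizer for nearby data.

**Model (a).** Replace $y$ by $y+X(X^\top X)^{-1}g$. This subtracts $g$ from $\nabla f$, so $\beta$ becomes the minimizer. The response moves by at most $\epsilon/\sigma_{\min}(X)$, and Lemma 1 gives the bound.

**Model (b).** We may assume $\epsilon\le1/(4\Lambda^4)$, since otherwise the bound is trivial. Let $e_t^*=y_t-X_t\beta_t^*$.

Let $\beta^{(t)}$ minimize the objective obtained from $F$ by deleting the loss at time $t$. This objective is $\gamma$-strongly convex, and it has a subgradient of norm $\|X_t^\top e_t^*\|$ at $\beta^*$. Hence $\|\beta^*-\beta^{(t)}\|\le\|X\|\|e_t^*\|/\gamma$, and

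$$
\|y_t-X_t\beta_t^{(t)}\|\le(1+\|X\|^2/\gamma)\|e_t^*\|\le2\Lambda^2\|e_t^*\| .
$$

The vector $X_t\beta_t^{(t)}$ is independent of $y_t$. Applying the density bound to one coordinate of each $y_t$ gives

$$
\mathbb P\big(\min_t\|e_t^*\|\le\sqrt\epsilon\big)\le4T\phi\Lambda^2\sqrt\epsilon . \tag{9}
$$

Suppose that the event in (9) fails and that $\rho<\epsilon$. Strong convexity gives $\|\beta-\beta^*\|\le\Lambda\epsilon$. So $\|\beta\|\le2\Lambda$, and the residuals $e_t=y_t-X_t\beta_t$ have norm at least $\sqrt\epsilon/2$. Define

$$
X_t'=X_t+\frac{e_tg_t^\top}{\|e_t\|^2},\qquad y_t'=X_t'\beta_t+e_t .
$$

The residuals at $\beta$ are unchanged, and $X_t'^\top e_t=X_t^\top e_t+g_t$. Thus $\beta$ is the minimizer for $(X',y')$. No entry has moved by more than $4\Lambda\sqrt\epsilon$. Lemma 1 and (9) give the stated bound.

**Running time.** In both models there is $B=\mathrm{poly}(L,\log\phi)$ such that

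$$
\mathbb P\big(\log_2(1/\rho)>B+s\big)\le2^{-s/2}\qquad(s\ge0).
$$

So $\rho>0$ almost surely, and each fixed moment of $\log(1/\rho)$ is polynomially bounded. The conclusion follows from Theorem 2. $\square$

## Appendix D. Proof of Theorem 4

Throughout, $O(\cdot)$ hides absolute constants. We take $\delta>0$ to be a sufficiently small absolute constant, set $c_0=\delta^2$, and take $J$ sufficiently large in terms of $\delta$. We write $\lambda$ for $\lambda_2$.

Call $(t,j)$ a *cell*, for $1\le t\le T$ and $1\le j\le4$. The *edge* $e\in\{1,\dots,6J\}$ joins times $e$ and $e+1$. The penalty

$$
P(\beta)=3\|\beta\|_1+\lambda\sum_e\|\beta_{e+1}-\beta_e\|
$$

is the support function of the set $\mathcal K$ of vectors $z$ of the form

$$
z_t=3u_t+v_{t-1}-v_t,\qquad\|u\|_\infty\le1,\quad\|v_e\|\le\lambda,\quad v_0=v_T=0. \tag{10}
$$

For such a vector,

$$
z^\top\beta=3u^\top\beta+\sum_ev_e^\top(\beta_{e+1}-\beta_e). \tag{11}
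$$

### Construction of the data

Group the edges into $2J$ *stages*. Stage $l$ consists of $a_l=3l-2$, $b_l=3l-1$ and $c_l=3l$. Its parameters are

$$
(\alpha_l,\omega_l,\delta_l)=
\begin{cases}
(1,\,0,\,0)&l<J,\\
(1,\,0,\,-5\delta/2)&l=J,\\
(3/5,\,4/5,\,\delta)&l>J.
\end{cases}
$$

A *track* is an interval of edges together with a coordinate. There are two families.

- The track $\mathsf X_l$, for $0\le l<2J$, uses coordinate 1 if $l$ is odd and coordinate 2 if $l$ is even.
- The track $\mathsf R_l$, for $0\le l\le2J$, uses coordinate 3 if $l$ is odd and coordinate 4 if $l$ is even.

The table lists the edges of each track and assigns values $o_{e,j}$ to them. Edges of the nonexistent stages $0$ and $2J+1$ are omitted.

| | $a_l$ | $b_l$ | $c_l$ | $a_{l+1}$ | $b_{l+1}$ | $c_{l+1}$ |
|---|---|---|---|---|---|---|
| $\mathsf X_l$ | $\alpha_l-\delta_l$ | $\alpha_l-\delta_l$ | $0$ | $-\omega_{l+1}$ | $\omega_{l+1}$ | $-8/9$ |
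| $\mathsf R_l$ | not on track | not on track | $1/9$ | $0$ | $0$ | $-4/9$ |

Tracks with the same coordinate are disjoint. Set $o_{e,j}=0$ off the tracks, and $o_0=o_T=0$.

A cell $(t,j)$ is *open* if edges $t-1$ and $t$ lie on one track with coordinate $j$. The boundary cells $(1,2)$, $(1,4)$ and $(T,4)$ are also open, and are attached to $\mathsf X_0$, $\mathsf R_0$ and $\mathsf R_{2J}$ respectively. All other cells are *closed*. We call $\mathrm h=(1,4)$ the *head*. Define

$$
y^\circ_{t,j}=
\begin{cases}
3+\delta^{3/2}&\text{at the head},\\
3+o_{t-1,j}-o_{t,j}&\text{at the other open cells},\\
0&\text{at closed cells}.
\end{cases}
$$

All these values lie in $[0,5]$.

### The dual variables

Fix $\lambda\in\mathcal I$ and a vector $z$ with $\|z-y^\circ\|_\infty\le\xi\le20\delta^{3/2}$. Consider the arrays $v$ that vanish off the tracks and satisfy

$$
z_{t,j}=3+v_{t-1,j}-v_{t,j}
$$

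at every open cell other than the head. They have the form

$$
v_{e,j}=o_{e,j}+x_l+\xi_{e,j}\ \text{ on }\mathsf X_l,\qquad v_{e,j}=o_{e,j}+r_l+\xi_{e,j}\ \text{ on }\mathsf R_l .
$$

Here $\xi_{e,j}$ is a fixed signed sum of at most five entries of $z-y^\circ$ along the track, with $\xi_{1,4}=0$. The parameters $x_1,\dots,x_{2J-1}$ and $r_0,\dots,r_{2J-1}$ are free. We set $x_0=x_{2J}=r_{2J}=0$.

**Lemma 2.** *The parameters can be chosen with $|x_l|\le2.75\delta$ and $|r_l|\le8\delta$ so that*

$$
\max(\|v_{a_l}\|,\|v_{b_l}\|)=\lambda\quad(l<2J),\qquad\|v_{c_l}\|=\lambda\quad(l\le2J).
$$

*They then satisfy*

$$
x_l=\delta_l-\frac{\omega_l}{\alpha_l}|x_{l-1}|+O(\delta^2+\xi)\quad(l<2J),\qquad r_{l-1}=\frac{r_l}4-2x_{l-1}+O(\delta^2+\xi). \tag{12}
$$

*The remaining norms $\|v_{a_{2J}}\|$ and $\|v_{b_{2J}}\|$ are less than $\lambda$.*

*Proof.* Let the parameters range over the stated box. Solve $\|v_{a_l}\|=\lambda$ for $x_l$, taking the root at which the $\mathsf X_l$ coordinate is positive. Do the same for $b_l$. Since $\alpha_l^2+\omega_l^2=1$ and $\lambda=1+O(\delta^2)$, the two roots are

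$$
\delta_l\pm(\omega_l/\alpha_l)x_{l-1}+O(\delta^2+\xi),
$$

with the plus sign for $a_l$. At the smaller root, the larger of the two norms equals $\lambda$.

Next solve $\|v_{c_l}\|=\lambda$ for $r_{l-1}$, taking the root at which the $\mathsf R_{l-1}$ coordinate is negative. Since $1^2+4^2+8^2=9^2$, this root is given by the second expression in (12).

These choices define a continuous map of the parameters. It sends the box into itself, because

$$
\tfrac43\cdot2.75-1<2.75,\qquad 2.5<2.75,\qquad\tfrac84+2\cdot2.75<8,
$$

and the errors are $O(\delta^{3/2})$. Brouwer's theorem gives a fixed point. Finally, there is no track $\mathsf X_{2J}$, so the two remaining norms equal $4/5+O(\delta)$. $\square$

Fix such a $v$. Call an edge *saturated* if $\|v_e\|=\lambda$. Say that $\beta$ is *aligned* if it vanishes on closed cells and satisfies

$$
\beta_{e+1}-\beta_e=\eta_ev_e,
$$

where $\eta_e\ge0$ and $\eta_e=0$ on unsaturated edges. Write $\mu_l=\eta_{a_l}+\eta_{b_l}$ and $\nu_l=\eta_{c_l}$.

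**Lemma 3.** *Every nonzero aligned vector satisfies $0<\nu_{l+1}\le\nu_l/3$ and $0<\mu_l\le\nu_l$ for $1\le l<2J$. There is an aligned vector $\bar\beta\ge0$ with $\bar\beta_{\mathrm h}>0$.*

*Proof.* For $1\le l<2J$, the tracks $\mathsf R_l$ and $\mathsf X_l$ have closed cells at both ends. The increments along each of them therefore sum to zero:

$$
\begin{aligned}
(\tfrac19+O(\delta))\,\nu_l&=(\tfrac49+O(\delta))\,\nu_{l+1}+O(\delta)\mu_{l+1},\\
(\alpha_l+O(\delta))\,\mu_l&=(\tfrac89+O(\delta))\,\nu_{l+1}+\omega_{l+1}(\eta_{a_{l+1}}-\eta_{b_{l+1}})+O(\delta)(\mu_{l+1}+\nu_l).
\end{aligned}\tag{13}
$$

We prove $\alpha_l\mu_l\le\frac38\nu_l$ by backward induction, starting from $\mu_{2J}=0$. If it holds at $l+1$, then $\omega_{l+1}\mu_{l+1}\le\nu_{l+1}/2$. By (13),

$$
\nu_l=(4+O(\delta))\nu_{l+1},\qquad\big(\tfrac7{18}-O(\delta)\big)\nu_{l+1}\le\alpha_l\mu_l\le\big(\tfrac{25}{18}+O(\delta)\big)\nu_{l+1}. \tag{14}
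$$

Since $25/18<4\cdot\frac38$, the induction continues.

If $\nu_{2J}=0$, then all $\eta_e$ vanish. In that case $\beta=0$, because each coordinate has a closed cell. Otherwise (14) proves the first assertion.

For the second assertion, start from $\nu_{2J}=1$ and $\mu_{2J}=0$, and solve the exact equations underlying (13) backward. At each stage, put all of $\mu_l$ on a saturated edge among $a_l,b_l$. By (14), the resulting $\nu_l$ and $\mu_l$ are positive. Summing the increments from a closed end of each track defines an aligned vector $\bar\beta$.

It remains to check its signs.

- On $\mathsf R_l$ with $l<2J$, every entry is $(\frac49+O(\delta))\nu_{l+1}>0$. This includes the head.
- On $\mathsf R_{2J}$, the only entry is $(\frac19+O(\delta))\nu_{2J}>0$.
- On $\mathsf X_l$ with $l\ge1$, the entry after $a_l$ is nonnegative. The entries after $b_l$ and $c_l$ equal $\alpha_l\mu_l+O(\delta)\nu_l>0$.
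- The other entries on $\mathsf X_l$, including all those on $\mathsf X_0$, are computed from the right end. They are at least $(\frac89-\frac12-O(\delta))\nu_{l+1}>0$. $\square$

**Lemma 4.** *Let $\hat z$ be obtained from $z$ by replacing the head entry with $3-r_0$. Then $\hat z\in\mathcal K$. If $z\in\mathcal K$, then $z_{\mathrm h}\le3-r_0$, and every $\beta$ with $z^\top\beta=P(\beta)$ is aligned.*

*Proof.* The vector $\hat z$ has a representation (10) with the $v$ of Lemma 2. In it, $u=1$ on open cells. On closed cells, $|u|\le(2\lambda+\xi)/3<1$. By (11), $\hat z^\top\bar\beta=P(\bar\beta)$.

If $z\in\mathcal K$, then $(z-\hat z)^\top\bar\beta\le0$, so $z_{\mathrm h}\le3-r_0$. Thus $z$ has a representation (10) with the same $v$ and the same $u$, except that $u_{\mathrm h}=(z_{\mathrm h}+r_0)/3\in[0,1]$.

Now let $z^\top\beta=P(\beta)$. Each term of (11) must then equal the corresponding term of $P(\beta)$. This forces $\beta$ to vanish on closed cells and its increments to be as in the definition of alignment. $\square$

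### The solution

Take any data set in the box of the theorem. Put $z^0=X^\top y$ and $Q=X^\top X+\gamma I$. Then $\|z^0-y^\circ\|_\infty=O(\delta^2)$ and $\frac12I\preceq Q\preceq3I$, and $Q$ is block diagonal in time. The optimality conditions are

$$
z:=z^0-Q\beta^*\in\mathcal K,\qquad z^\top\beta^*=P(\beta^*).
$$

First apply the lemmas to $z^0$, with $\xi=O(\delta^2)$. By (12), $x_l=O(\delta^2)$ for $l<J$. Hence $r_0=O(\delta^2+4^{-J}\delta)=O(\delta^2)$, and

$$
0<z^0_{\mathrm h}-(3-r_0)\le2\delta^{3/2}.
$$

Lemma 4 shows that $z^0\notin\mathcal K$, so $\beta^*\ne0$. It also gives $\hat z^0\in\mathcal K$, so

$$
\tfrac12\|\beta^*\|^2\le\beta^{*\top}Q\beta^*=z^{0\top}\beta^*-P(\beta^*)\le(z^0-\hat z^0)^\top\beta^*\le2\delta^{3/2}\|\beta^*\| .
$$

Therefore $\|\beta^*\|\le4\delta^{3/2}$ and $\|z-y^\circ\|_\infty\le13\delta^{3/2}$.

We can now apply the lemmas to $z$ itself. From here on, $v,x_l,r_l$ refer to this application. By Lemma 4, $\beta^*$ is aligned. Since $\lambda\nu_1\le2\|\beta^*\|\le8\delta^{3/2}$, Lemma 3 has three consequences.

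- For each $l<2J$, the solution jumps at $a_l$ or at $b_l$.
- At times adjacent to stage $l$, $\|\beta_t^*\|=O(3^{-l})$.
- The jump at $c_{2J}$ is nonzero and has norm at most $8\delta^{3/2}3^{1-2J}\le9^{-J}$.

The last of these is statement 3 of the theorem.

### Expansion along the path

Suppose that $\lambda$ and $\lambda'=\lambda+\tau$, both in $\mathcal I$, give the same change points. We may assume $\tau\ge2^{-J}$, so that $3^{-J}\le\delta\tau$. Let $\Delta$ denote the value of a quantity for $\lambda'$ minus its value for $\lambda$.

Since $\Delta z=-Q\Delta\beta^*$, we have $\Delta\xi_{e,j}=O(3^{-l})$ at the edges of stage $l$. If an edge is saturated for both parameters, then

$$
(v_e+v_e')^\top\Delta v_e=(\lambda+\lambda')\tau,\qquad\text{so}\qquad(o_e+O(\delta))^\top\Delta v_e=\tau .
$$

Every $c_l$ is saturated for both. For $l<2J$, so is at least one of $a_l,b_l$, because the change points agree. With $\tau_l=\tau+3^{-l}$, we obtain

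$$
\Delta x_l=\pm\frac{\omega_l}{\alpha_l}\Delta x_{l-1}+\frac\tau{\alpha_l}+O(\delta)\big(\tau+|\Delta x_{l-1}|+|\Delta r_{l-1}|\big)+O(3^{-l})\qquad(l<2J), \tag{15}
$$

$$
|\Delta r_{l-1}|\le(\tfrac14+O(\delta))|\Delta r_l|+(2+O(\delta))|\Delta x_{l-1}|+O(\delta)|\Delta x_l|+O(\tau_l)\qquad(l\le2J). \tag{16}
$$

The sign in (15) is positive when the common saturated edge is $a_l$.

**Eliminating $\Delta r$.** We claim that, for an absolute constant $C$,

$$
|\Delta r_l|\le4|\Delta x_l|+C\tau_l .
$$

This holds for $l=2J$, where both differences vanish. Assume it holds at $l$. Insert it in (16), and bound $|\Delta x_l|$ by (15), or by zero if $l=2J$. After moving the term $O(\delta)|\Delta r_{l-1}|$ to the left, we get

$$
|\Delta r_{l-1}|\le(\tfrac{10}3+O(\delta))|\Delta x_{l-1}|+\big((\tfrac14+O(\delta))C+O(1)\big)\tau_l .
$$

This proves the claim when $C$ is large enough. Consequently, (15) remains valid with the term $|\Delta r_{l-1}|$ removed.

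**The first $J+2$ stages.** For $l\le J$ we have $\omega_l=0$ and $\alpha_l=1$. Since $\Delta x_0=0$ and $\tau_{l-1}\le3\tau_l$, induction gives $\Delta x_l=O(\tau_l)$. One more use of (15) gives $\Delta x_J=(1+O(\delta))\tau$.

By (12), for both parameters,

$$
x_J=-\tfrac52\delta+O(\delta^{3/2}),\qquad x_{J+1}=-\tfrac73\delta+O(\delta^{3/2}).
$$

So $b_{J+1}$ and $b_{J+2}$ are unsaturated, and the sign in (15) is positive at these two stages. It follows that

$$
\Delta x_{J+1}=(3+O(\delta))\tau,\qquad\Delta x_{J+2}=(\tfrac{17}3+O(\delta))\tau\ge5.6\,\tau .
$$

**The remaining stages.** For $J+2<l<2J$, whatever the sign, (15) gives

$$
|\Delta x_l|\ge1.32\,|\Delta x_{l-1}|-1.7\,\tau .
$$

Hence $|\Delta x_l|-5.5\tau\ge1.32\,(|\Delta x_{l-1}|-5.5\tau)$. Iterating, and using the bound $|x_l|\le2.75\delta$ for both parameters,

$$
5.5\,\delta\ge|\Delta x_{2J-1}|\ge0.1\,\tau\cdot1.32^{J-3}.
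$$

For small $\delta$ this implies $\tau\le1.3^{-J}$. The interval $\mathcal I$ has length $2c_0$, so statement 1 follows.

### The stability radius

Given $\lambda\in\mathcal I$, choose $\lambda'\in\mathcal I$ with $|\lambda'-\lambda|=2\cdot1.3^{-J}$. By statement 1, the solution $\beta'$ for $\lambda'$ has different change points.

Multiply the vectors $v_e'$ in its optimality conditions by $\lambda/\lambda'$. This produces a subgradient at $\beta'$ of the objective with parameter $\lambda$. Each $v_e'$ moves by at most $|\lambda'-\lambda|$, so this subgradient has norm at most $2\sqrt T\,|\lambda'-\lambda|$. Statement 2 follows from (3). $\square$

## References

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26.

Bento, J., Furmaniak, R., and Ray, S. (2018). On the complexity of the weighted fused lasso. *IEEE Signal Processing Letters*, 25.

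Brøndsted, A. and Rockafellar, R. T. (1965). On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16.

Bürgisser, P., Cucker, F., and Lotz, M. (2008). The probability that a slightly perturbed numerical analysis problem is difficult. *Mathematics of Computation*, 77.

Degras, D. (2019). Sparse group fused lasso for model segmentation: a hybrid approach. arXiv:1912.07761.

Friedman, J., Hastie, T., Höfling, H., and Tibshirani, R. (2007). Pathwise coordinate optimization. *Annals of Applied Statistics*, 1.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hare, W. L. and Lewis, A. S. (2004). Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11.

Jiang, T. and Vavasis, S. (2020). Certifying clusters from sum-of-norms clustering. arXiv preprint.

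Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*. Academic Press.

Li, Y. and Singer, Y. (2018). The well-tempered lasso. In *Proceedings of the 35th International Conference on Machine Learning*.

Liang, J., Fadili, J., and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. In *Proceedings of the 29th International Conference on Machine Learning*.

Milnor, J. (1964). On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15.

Nutini, J., Schmidt, M., and Hare, W. (2019). "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optimization Letters*, 13.

Renegar, J. (1995). Incorporating condition measures into the complexity theory of linear programming. *SIAM Journal on Optimization*, 5.

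Spielman, D. A. and Teng, S.-H. (2003). Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming*, 97.

Terlaky, T. and Wang, Z. (2014). On the identification of the optimal partition of second order cone optimization problems. *SIAM Journal on Optimization*, 24.

Vaiter, S., Deledalle, C., Fadili, J., Peyré, G., and Dossal, C. (2017). The degrees of freedom of partly smooth regularizers. *Annals of the Institute of Statistical Mathematics*, 69.

Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159.

Xue, G. and Ye, Y. (1997). An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM Journal on Optimization*, 7.
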